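# The coordinate-axes travelling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean TSP for $n$ cities on the coordinate axes of $\mathbb R^d$, where the dimension $d$ is part of the input. We solve this problem in $2^{O(d)}\,n\log^{O(1)}n$ time on a real RAM with square roots; all hidden constants are absolute. The running time is thus near-linear in every fixed dimension. We also show that the problem is strongly NP-hard even with two cities per axis, and that it has no $2^{o(d)}n^{O(1)}$ algorithm unless the Exponential Time Hypothesis fails.

**Keywords.** Combinatorial optimization; Euclidean travelling salesman problem; fixed-parameter tractability; computational complexity.

## 1 Introduction

The *Euclidean travelling salesman problem* (TSP) asks for a shortest closed tour through $n$ given points. It is NP-hard already in the plane (Papadimitriou [13]), and much work has gone into finding restrictions that make it tractable; see the surveys by Gilmore, Lawler & Shmoys [11] and Burkard et al. [2].

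One such restriction confines the cities to a few curves. Cutler [4] treated three parallel lines, and Rote [14] treated $N$ parallel lines in $O(n^N)$ time. Rubinstein, Thomas & Wormald [15] gave a polynomial algorithm for every fixed finite family of smooth compact plane curves with finitely many intersections, all of them transversal. The degree of their polynomial depends on the family. Çela, Deineko & Woeginger [3] answered a question of Cutler by solving the case of cities on the $x$-axis and the $y$-axis in $O(n^2)$ time.

What happens if we add the $z$-axis, and then further axes? We have not found this question in the literature. The arguments of [3] use planarity, which is lost with the third axis. For fixed $d\ge3$, the best applicable bound that we know of is $n^{O(\log^2n)}$, proved by Sidiropoulos & Sridhar [16] for point sets of fractal dimension one. In view of [14, 15], one might expect at best a polynomial whose degree grows with the number of axes.

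**Contribution of this paper.** We call the TSP with all cities on the coordinate axes of $\mathbb R^d$ the *Axes-TSP*. We show that the degree does not grow: the Axes-TSP is solvable in $2^{O(d)}n\log^{O(1)}n$ time on a real RAM with square roots (Theorem 7.1). The constants are large, and the result is a theoretical one.

Under the Exponential Time Hypothesis (ETH), the factor $2^{O(d)}$ cannot be replaced by $2^{o(d)}$, and the problem is strongly NP-hard with only two cities per axis (Theorem 8.1). With one city per axis, the distances form a Supnick matrix, and sorting solves the problem [17].

Like [3, 15], we study the edges that leave a ball around the origin. Sections 3 to 6 each establish one property of these edges. Together they show that, in every dimension, at most eight such edges change the axis, and all but one of the eight end in a short list of cities that can be computed in advance. Section 7 turns this into an algorithm, and Section 8 proves the lower bounds.

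## 2 Preliminaries

A city is given by its axis and its coordinate. We assume that the cities are distinct and not all on one line, the collinear case being trivial. We write $|xy|$ for the distance between $x$ and $y$, and $|x|$ for the *radius* of $x$, that is, its distance from the origin. The closed ball of radius $\rho$ around the origin is $B(\rho)$. The origin belongs to all $2d$ half-axes.

A *step* joins two consecutive cities of a half-axis. A *jump* joins two cities that have no axis in common. A jump $xy$ has length $\varphi(|x|,|y|)$, where $\varphi(r,s)=\sqrt{r^2+s^2}$. We often use that this length is at least $\max\{|x|,|y|\}$, and that $|xy|\le|x|+|y|$ for all cities. An edge $uv$ *crosses* $\rho$ if $|u|\le\rho<|v|$; then $v$ is its *outer end*.

We adopt the following normalization from [3].

> **Property P.** The origin is a city, or no optimal tour passes through the origin.

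If an instance violates Property P, then adding the origin as a city does not change the optimal value. It therefore suffices to run our algorithm with and without the origin, drop the added city, and keep the better tour.

In Sections 2 to 7, $T$ is an optimal tour of an instance with Property P. The first lemma is a form of Flood's observation [8] that optimal tours do not intersect themselves.

**Lemma 2.1** *Every edge of $T$ is a step or a jump.*

*Proof.* By Property P, it suffices to show that no city $c$ lies in the interior of an edge $ab$ of $T$. Call a city a *corner* if it does not lie on the segment between its two neighbours in $T$. If $c$ is a corner, then moving it into $ab$ shortens $T$.

So let $c$ lie between its neighbours, and orient $T$ with $a\to b$ and $c\to c'$. If $c'$ is not on the line through $a$ and $b$, then replacing $ab,cc'$ by $ac,bc'$ shortens $T$. Otherwise two different corner-to-corner segments of $T$ overlap. They do not have the same pair of ends, since the cities are not collinear. Hence an end of one lies in the interior of the other. This puts a corner in the interior of an edge, which we have excluded. □

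The second lemma is the Monge inequality [3, Lemma 2.2].

**Lemma 2.2** *If $0\le r<r'$ and $0\le s<s'$, then $\varphi(r,s)+\varphi(r',s')<\varphi(r,s')+\varphi(r',s)$.* □

The third lemma lets us use exchanges that break the tour into several cycles.

**Lemma 2.3** *Replace $k$ edges of $T$ by $k$ new edges so that all degrees remain two, allowing loops and parallel edges. If every resulting cycle has a city in $B(\rho)$, then the total length has decreased by at most $2k\rho$.*

*Proof.* If the cycles are more than one, each contains a new edge, so there are at most $k$ of them. Join each to the origin by a doubled segment of length at most $\rho$. The resulting Eulerian multigraph is connected and can be shortcut to a tour. □

## 3 The structure of optimal tours: crossing jumps

The principle that few edges leave a ball goes back to [15]. For jumps it holds with a bound that is independent of the dimension.

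**Theorem 3.1** *For every $\rho>0$, at most eight jumps and at most $2d$ steps of $T$ cross $\rho$.*

*Proof.* Each half-axis has at most one crossing step. Orient $T$, and let $u\to v$ and $u'\to v'$ be two jumps that leave $B(\rho)$. Replacing them by $uu'$ and $vv'$ gives a tour.

Suppose that the nonzero coordinates of $u,u'$ have the same sign, and likewise those of $v,v'$. Then neither pair lies on opposite half-axes, and Lemma 2.2 gives
$$|uu'|+|vv'|\le\varphi(|u|,|u'|)+\varphi(|v'|,|v|)<|uv|+|u'v'|,$$
a contradiction. There are four sign patterns, so at most four jumps leave the ball. By symmetry, at most four enter it. □

## 4 The structure of optimal tours: landmarks

A *gap* is a pair $a,b$ of consecutive cities on a half-axis with $0<|a|<|b|$. It is *wide* if $|b|\ge\frac43|a|$. The *landmarks* of a half-axis are the ends of its wide gaps, together with its innermost and outermost city other than the origin.

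**Theorem 4.1** *If $xx'$ is a jump of $T$ with $|x|\ge|x'|$, then $x$ is a landmark.*

*Proof.* Let $H$ be the half-axis of $x$. We may assume that $x$ belongs to two gaps. One of them, say $ab$ with $|a|<|b|$, is not an edge of $T$. Both $a$ and $b$ are then incident with jumps. Choose such jumps $az$ and $by$ so that $xx'$ is one of them. We claim that
$$|ab|\ge|az|-|z|\qquad\text{and}\qquad|ab|\ge|by|-|y|.\tag{1}$$

Orient $T$ with $a\to z$. Follow $T$ backwards from $a$, down the steps of $H$, as far as possible. This ends in a city $p$, possibly $p=a$. Let $q$ be the predecessor of $p$. Either $qp$ is a jump or $p$ is the origin, so $|qp|\ge|q|$. Moreover, $|py|\le|by|$ and $|pz|\le|az|$.

Replace $qp,az,by$ by $qz,py,ab$. This moves the path from $p$ to $a$ into the edge $yb$, and so gives a tour. Its length exceeds that of $T$ by at most $|ab|+|z|-|az|$, which proves the first inequality.

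For the second inequality we distinguish two cases.

- If $b\to y$, replace $az,by$ by $ab,zy$.
- If $y\to b$, then $T$ reads $p\cdots a,\ z\cdots y,\ b\cdots q$. Replace it by $p\cdots a,\ b\cdots q,\ y\cdots z$.

In both cases we obtain a tour whose length exceeds that of $T$ by at most $|ab|+|y|-|by|$. This proves (1).

Hence $|ab|\ge|xx'|-|x'|\ge(\sqrt2-1)|x|>|a|/3$, and the gap $ab$ is wide. □

Any three consecutive landmarks of a half-axis enclose a wide gap, since the middle one is an end of such a gap. This gives the following.

**Observation 4.2** *Among $2k+1$ consecutive landmarks of a half-axis, the largest radius is at least $(4/3)^k$ times the smallest. In particular, a half-axis has at most $6$ landmarks with radius in $[r,2r]$, and at most $34$ with radius in $[r,100r]$.*

## 5 The structure of optimal tours: long jumps

Fix $\rho>0$. Let $uv$ be a jump of $T$ that crosses $\rho$, with outer end $v$ on the half-axis $H$. We call it *long* if $H$ has a city with radius strictly between $100\rho$ and $|v|$. The next theorem plays the role of the implied-edge theorem [3, Theorem 3.1] and does not need planarity.

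**Theorem 5.1** *Let $uv$ be a long jump with outer end $v\in H$, and let $w$ be a city of $H$ with $\rho<|w|<|v|$.*

*(a) Every jump of $T$ at $w$ has its other end in $B(\rho)$.*

*(b) If $|w|>100\rho$, then $T$ contains the step from $w$ to the next city above it.*

*Proof.* (a) Let $wy$ be a jump of $T$ with $|y|>\rho$. One of the pairs $\{uw,yv\}$ and $\{uy,wv\}$ can replace $\{uv,wy\}$ in the tour. The first pair is shorter by Lemma 2.2. The second has length at most $|u|+|y|+|v|-|w|<|y|+|v|$, so it is shorter too. This is a contradiction.

(b) Suppose that the step is missing. Let $Q$ be the maximal subpath of $T$ through $w$ that has no city in $B(\rho)$. By (a), $Q$ descends along $H$ from $w$ to some city $p$. Both neighbours of $Q$ lie in $B(\rho)$, so removing $Q$ and joining them saves at least $2|w|-4\rho$. Reinserting $Q$ in the order $u,p,\dots,w,v$ costs
$$|up|+|v|-|p|-|uv|\le|u|\le\rho .$$
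The tour becomes shorter, a contradiction. □

Thus, after the jump from $u$ to $v$, the tour takes at least one step down $H$. It continues down $H$ until it reaches $B(\rho)$, by a step or by a final jump. We call this path from $v$ into $B(\rho)$ the *return path* of $uv$. As long as the return path is left intact, any cycle through $v$ meets $B(\rho)$.

**Lemma 5.2** *Let $uv$ be a long jump with outer end $v\in H$.*

*(a) If $xy$ is a jump of $T$ with $|y|\ge100\rho$ and $y$ off the axis of $H$, then $|x|\ge\frac12\min\{|y|,|v|\}$.*

*(b) If $w$ is the next city above $v$ on $H$, then $T$ has a jump $wy$ with $|y|>|v|$.*

*Proof.* (a) Replace $uv,xy$ by $ux,yv$. The return path is intact, and every cycle contains $u$ or $v$. Put $m=\min\{|y|,|v|\}\ge100\rho$. Lemma 2.3 gives
$$|x|\ge|y|+|v|-\varphi(|y|,|v|)-5\rho\ge(2-\sqrt2)m-5\rho\ge m/2 .$$

(b) The edges at $v$ are $uv$ and a step down. So $vw$ is not in $T$, and $w$ is incident with a jump $wy$. Replace $uv,wy$ by $vw,uy$. Again the return path is intact, and Lemma 2.3 gives
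$$|v|+|w|-(|w|-|v|)-(\rho+|y|)\le4\rho .$$
Hence $|y|\ge2|v|-5\rho>|v|$. □

**Corollary 5.3** *At most two jumps are long. If there are two, their outer ends lie on opposite half-axes.*

*Proof.* By Lemma 5.2(a), the outer ends $v,v'$ of two long jumps lie on one axis. Suppose that they lie on one half-axis, with $|v'|\le|v|$. If $v'=v$, then this city has two jumps and a step down. Otherwise $v'$ has a jump, a step down and, by Theorem 5.1(b), a step up. Both are impossible. □

## 6 The structure of optimal tours: candidate ends

Cover the positive radii of the cities by disjoint intervals $[r,2r)$, each starting at the smallest radius not yet covered. We call these intervals *shells*, and say that a shell contains the cities whose radii it covers. An interval $[\alpha,\kappa\alpha]$ meets at most $2+\log_2\kappa$ shells.

Put $K=1500$ and $M=\lceil c_0(d+\log n)\rceil$, where $c_0$ is a sufficiently large absolute constant. Let $v$ be a landmark with $|v|>\rho$, on the half-axis $H$ of the axis $X$. We call $v$ a *candidate at $\rho$* if one of the following holds.

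1. It is among the $35$ innermost landmarks of $H$ outside $B(\rho)$.
2. It is among the $K+7$ outermost landmarks of $H$ with radius less than $t$. Here $t=\infty$, or $t$ is the upper end of one of the first $M$ shells that have upper end above $\rho$ and contain a city off $X$.

The set $C(\rho)$ of candidates does not depend on $T$, and it has $O(d(d+\log n))$ elements. The definition directly gives
$$v\in C(\rho)\ \text{ and }\ \rho<\rho'<|v|\quad\Longrightarrow\quad v\in C(\rho').\tag{2}$$

**Theorem 6.1** *For every $\rho>0$, at most one jump of $T$ that crosses $\rho$ has its outer end outside $C(\rho)$.*

The proof occupies the rest of this section. By Theorem 4.1 and Observation 4.2, the outer end of a crossing jump that is not long satisfies condition 1. By Corollary 5.3, it remains to consider two long jumps $u_1v_1$ and $u_2v_2$, whose outer ends lie on the two half-axes $H_1,H_2$ of an axis $X$. We show that $v_1$ or $v_2$ satisfies condition 2.

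Let $s=|v_1|\le|v_2|$. Call a city *foreign* if it is off $X$. Let $f$ be the smallest radius of a foreign city that is at least $s$, with $f=\infty$ if there is none.

**Lemma 6.2** *The foreign cities with radius in $(\rho,s)$ lie in $O(d+\log n)$ shells.*

*Proof.* Let $ab$ be an edge of $T$ between two foreign cities. Replace $u_1v_1,u_2v_2,ab$ by $u_1u_2,av_1,bv_2$. Both return paths are intact, and every cycle contains $u_1$, $v_1$ or $v_2$. Lemma 2.3 and the inequality $\varphi(r,r')\le r'+r^2/(2r')$ give
$$|ab|\le8\rho+\frac{|a|^2+|b|^2}{2s}.\tag{3}$$

Now let $x$ be foreign with $100n\rho<|x|<s/(100n)$. Follow $T$ from $x$ as long as the cities are foreign and have radius in $[|x|/2,2|x|]$. Let $ab$ be the first edge that leaves this set of cities. We claim that $|b|\le\rho$ or $|b|\ge s$.

Suppose that $\rho<|b|<s$. If $b$ were on $X$, then Theorem 5.1(a) would put $a$ into $B(\rho)$. So $b$ is foreign. From (3) and $|b|<s$ we get
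$$|b|\le2|a|+16\rho+|a|^2/s\le5|x| .$$
By (3) again, each edge traversed, including $ab$, has length at most $8\rho+25|x|^2/s<|x|/(3n)$. Hence $|b|$ differs from $|x|$ by less than $|x|/3$. This contradicts the choice of $ab$ and proves the claim.

So $|x|$ is within a factor two of the radius of an end of an edge that crosses $\rho$ or crosses a radius just below $s$. By Theorem 3.1 there are $O(d)$ such edges. The cities $x$ under consideration therefore lie in $O(d)$ shells. The remaining ranges $(\rho,100n\rho]$ and $[s/(100n),s)$ meet $O(\log n)$ shells. □

**Lemma 6.3** *For some $i\in\{1,2\}$, we have $|v_i|\le f$, and $H_i$ has at most $K$ landmarks with radius in $(|v_i|,f)$.*

*Proof.* Suppose not. Since $|v_1|\le f$, the half-axis $H_1$ has more than $K$ landmarks with radius in $(|v_1|,f)$. Let $w_1$ be the next city above $v_1$. Lemma 5.2(b) gives a jump $w_1y_1$ with $|y_1|>s$. As $y_1$ is foreign, $f$ is finite and $|y_1|\ge f$. Observation 4.2 gives $|w_1|<f/2$.

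Apply Lemma 5.2(a) to the long jump $u_2v_2$ and the jump $w_1y_1$. It yields $|v_2|\le2|w_1|<f$. So $H_2$ also has more than $K$ landmarks with radius in $(|v_2|,f)$. The next city $w_2$ above $v_2$ likewise has a jump $w_2y_2$ with $|y_2|\ge f$.

Choose $i$ with $|w_i|$ largest. The half-axis $H_i$ has at least $K$ landmarks with radius in $(|w_i|,f)$. A jump at a city of $H_i$ in this range has a foreign other end, whose radius is below $s$ or at least $f$. Such a jump crosses $s$ or a radius just below $f$. By Theorem 3.1, at most $16$ cities of $H_i$ in this range are incident with jumps.

Since $K-16\ge17\cdot83$, the range contains consecutive landmarks $x_1,\dots,x_{83}$ such that no city of $H_i$ from $x_1$ to $x_{83}$ is incident with a jump. All steps between them belong to $T$. Let $ab$, with $|a|<|b|$, be a wide gap between $x_{41}$ and $x_{43}$, and put $\sigma=|x_1|$. As $(4/3)^{20}>300$, we have
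$$|w_1|,|w_2|\le\sigma\le|b|/300\qquad\text{and}\qquad|b|\le f/300 .$$

Delete $w_1y_1$, $w_2y_2$ and $ab$ from $T$, leaving three paths. Write $\{y_1,y_2\}=\{y',y''\}$ so that $b$ and $y''$ are not the two ends of one path. (If $y_1=y_2$, this city is a path by itself, and the condition holds.) Add $w_1w_2$, $ay'$ and $by''$.

Every resulting cycle contains $w_1w_2$ or $ay'$. Since $a$ is still joined to $x_1$ by steps, every cycle has a city in $B(\sigma)$. As in (3), Lemma 2.3 gives
$$|ab|\le8\sigma+|b|^2/f\le9|b|/300 .$$
But a wide gap has $|ab|\ge|b|/4$, a contradiction. □

*Proof of Theorem 6.1.* Take $i$ from Lemma 6.3. If $f=\infty$, then $v_i$ satisfies condition 2 with $t=\infty$.

Otherwise let $t$ be the upper end of the shell that covers $f$. At most $K+6$ landmarks of $H_i$ have radius in $(|v_i|,t)$. Consider an earlier shell that has upper end above $\rho$ and contains a foreign city. That city has radius below $s$, so the shell either covers $\rho$ or is counted in Lemma 6.2. For large enough $c_0$ there are fewer than $M$ such shells. Hence $v_i$ satisfies condition 2. □

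## 7 The algorithm

As is usual for exact Euclidean TSP algorithms (see for instance [5]), we use a real RAM with square roots, on which tour lengths can be compared exactly.

**Theorem 7.1** *The Axes-TSP with $n$ cities in $\mathbb R^d$ can be solved deterministically in $2^{O(d)}n\log^{O(1)}n$ time on a real RAM with square roots.*

We sweep a sphere inwards and record the edges that cross it. By Theorem 6.1, all but one of the crossing jumps can be recorded by naming a candidate. The outer end of the remaining jump is not recorded. It is optimized separately, by means of Lemma 2.2.

### 7.1 Labels and fragments

Let $r_1>\dots>r_m$ be the distinct radii of the cities. *Layer* $j$ consists of the at most $2d$ cities of radius $r_j$. For $1\le j<m$ choose $\rho_j\in(r_{j+1},r_j)$, and put $C(\rho_0)=\emptyset$.

The sweep has $2m-1$ *stages*. Stage $2j-1$ *visits* layer $j$, and stage $2j$ is a *forgetting* stage without cities. *Level* $i$ is the moment after stage $i$. For $1\le j<m$, a *label* at level $2j-1$ or $2j$ is a nonempty collection of *ports*, consisting of:

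- one port for each member of some set of steps that cross $\rho_j$;
- at most eight *named* ports, each carrying a city of $C(\rho_{j-1})\cup C(\rho_j)$;
- at most one *anonymous* port, carrying an axis.

A label is *plain* if it has no anonymous port. Level $0$ has only the empty label. We cut the tour open at a fixed city of layer $m$, replacing this city by two copies of degree one. These copies are the ports of the only label at the last level.

Each level has $2^{O(d)}\log^{O(1)}n$ labels, with $O(d)$ ports each. After sorting, all landmarks, shells and candidate sets are found by scanning and binary search in $d^{O(1)}n\log^{O(1)}n$ time.

Let $\lambda$ and $\mu$ be labels just before and just after a stage. A *piece* from $\lambda$ to $\mu$ is a graph on their ports and the cities of the stage, in which ports have degree one and cities have degree two. The two final ports act as cities, apart from their degree. The following edges are permitted.

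1. A port of $\lambda$ may be joined to a port of $\mu$ that carries the same step, city or axis, with weight $0$.
2. A city $v$ may be joined to a port of $\mu$ that carries $v$ or a step with outer end $v$, with weight $0$.
3. A city $u$ may be joined to another city $v$ of the stage, or to a port of $\lambda$ that carries $v$ or the step $uv$, with weight $|uv|$.
4. In a forgetting stage, a port of $\lambda$ that carries a city $v$ may be joined to an anonymous port of $\mu$ that carries the axis of $v$, with weight $0$. We say that $v$ is *forgotten*.
5. An anonymous port of $\lambda$ may be joined to a city $u$ off its axis, with weight $\varphi(|u|,|v|)$, where $v$ is the city forgotten most recently.

A *fragment* is a sequence of pieces for consecutive stages, glued along common labels, that contains no cycle. It consists of paths that pair up the ports of its first and last label. A fragment from level $0$ to the last level is *complete*.

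**Lemma 7.2** *Every complete fragment describes a tour whose length is the weight of the fragment. Some complete fragment describes $T$.*

*Proof.* Suppress all intermediate ports of a complete fragment. What remains is a single path through all cities, between the two final ports. Each of its edges has been charged its length exactly once.

Conversely, give every edge of $T$ a port at each level that it crosses. Theorem 3.1 bounds the number of ports. If a crossing jump has its outer end $v$ in layer $j$, then $v\in C(\rho_j)$ by Theorem 4.1 and condition 1. Keep its port named until the first $k$ for which the jump crosses $\rho_k$ and $v\notin C(\rho_k)$. If there is such a $k$, forget $v$ in stage $2k$.

By (2), $v$ stays outside the candidate sets from then on. So by Theorem 6.1, no two ports are anonymous at the same level. □

### 7.2 Representative families

To handle connectivity we use the rank-based method of Bodlaender, Cygan, Kratsch & Nederlof [1], which was applied to the Euclidean TSP in [5]. We recall what we need.

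For a perfect matching $\pi$ on $k\ge2$ ports, let $\chi(\pi)\in\mathrm{GF}(2)^{2^{k-1}}$ indicate the unordered bipartitions of the ports that split no pair of $\pi$. If $\pi\cup\pi'$ has $c$ cycles, then $2^{c-1}$ bipartitions split no pair of either matching. Hence $\chi(\pi)\cdot\chi(\pi')=1$ exactly if $\pi\cup\pi'$ is a single cycle.

Consider a family of fragments with the same first and last label. A subfamily *represents* it if, for every matching $\pi'$, the least weight of a member that forms a single cycle with $\pi'$ is the same in both. A minimum-weight basis of the vectors $\chi$ is such a subfamily. Indeed, the vector of any member is a sum of vectors of basis members of no greater weight, and if the sum has inner product $1$ with $\chi(\pi')$, then so does a summand. This basis has $2^{O(d)}$ members, and Gaussian elimination finds it.

Representation is preserved under unions. It is also preserved under gluing, because everything outside a fragment acts on its ports as a matching. We reduce each family to a basis whenever it is updated, except for the lists in Section 7.3. A fragment is stored as its pairing, its weight and pointers to its parts.

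For given $\lambda$, $\mu$ and forgotten city (if any), a representative family of pieces is found in $2^{O(d)}$ time, as in [1]. Process the $O(d^2)$ permitted edges one at a time. For each of the $2^{O(d)}$ degree vectors, keep a representative family with respect to the pairing of the vertices of degree one. The weight of an edge of type 5 is left out at this point.

That weight is supplied by the next lemma. It adapts standard ideas from parametric matroid optimization [6, 7].

**Lemma 7.3** *Suppose that $N$ vectors in $\mathrm{GF}(2)^D$ have weights $w_e+\varphi(a_e,r)$, where $a_e\ge0$ and $r\ge0$ is a parameter. Minimum-weight bases for $q$ given values of $r$ can be found in total time $(N+q)D^{O(1)}\log^{O(1)}(N+q)$.*

*Proof.* Number the vectors by nondecreasing $a_e$, and break ties in weight in favour of the larger number. By Lemma 2.2, the order of any two vectors changes at most once as $r$ grows, and then in favour of the larger number.

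We can therefore pass from the order at one value of $r$ to the order at a larger value by adjacent transpositions, each of which moves a larger number ahead of a smaller one. Such a transposition either leaves the greedy basis unchanged or exchanges the smaller number for the larger. The sum of the numbers in the basis is at most $DN$. Hence the sorted parameter values split into at most $DN+1$ intervals on which the greedy basis is constant.

To find these intervals, split the vectors into two halves, recurse, and overlay the two lists of intervals. Within an interval of the overlay, only the at most $2D$ vectors of the two bases matter. Locate their $O(D^2)$ changes of order by binary search, and recompute the basis after each change. Finally, merge neighbouring intervals with equal bases. Each of the $O(\log N)$ recursion depths takes $ND^{O(1)}\log(q+1)$ time. □

### 7.3 The dynamic program

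*Proof of Theorem 7.1.* For every plain label $\lambda$ at every level $j$, we compute a family $F(j,\lambda)$ that represents all fragments from level $0$ to $\lambda$. By Lemma 7.2, the family at the last level then yields an optimal tour.

For such a fragment, let $i<j$ be the last earlier level at which its label is plain. We say that the fragment has *type* $(i,j)$. If $j=i+1$, it ends with one piece between plain labels. Otherwise a city $v$ is forgotten in stage $i+1$, and its anonymous port persists until stage $j$, where it is closed by an edge of type 5.

We use a recursive procedure $\mathrm{Solve}(l,l')$ that accounts for all types $(i,j)$ with $l\le i<j\le l'$. When it is called, all types with $i<l$ and $j\le l'$ have already been accounted for. In particular, the families at level $l$ are final. The initial call is $\mathrm{Solve}(0,2m-1)$.

If $l'=l+1$, we append single pieces to the families at level $l$. Otherwise we put $h=\lfloor(l+l')/2\rfloor$ and do three things: call $\mathrm{Solve}(l,h)$, treat the types with $l\le i<h<j\le l'$, and call $\mathrm{Solve}(h,l')$. This order maintains the precondition.

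The fragments treated in the middle have a non-plain label $\mu$ at level $h$. For each such $\mu$ we proceed as follows.

1. Sweep backwards from $\mu$, through non-plain labels only. For every non-plain label at a level in $(l,h]$, this gives a representative family of fragments from that label to $\mu$.
2. Prepend the forgetting pieces and the families $F(i,\cdot)$ for $l\le i<h$, which are already final. This gives a list of fragments from level $0$ to $\mu$. Each has a weight $w$ and a forgotten city $v$.
3. Apply Lemma 7.3 to this list, with weights $w+\varphi(|v|,r)$. The parameter $r$ runs through the radii of the layers visited in stages $h+1,\dots,l'$.
4. Sweep forwards from $\mu$. For every plain label $\lambda$ at a level $j\in(h,l']$, this gives a representative family of fragments from $\mu$ to $\lambda$ whose intermediate labels are all non-plain. Glue these to the basis computed for the radius of stage $j$, and add the results to $F(j,\lambda)$.

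The weight of the closing edge depends only on $|v|$ and on the radius of stage $j$. So item 3 charges it correctly, and all families retain the representation property.

The sweeps and the list have size $(l'-l)\,2^{O(d)}\log^{O(1)}n$, and Lemma 7.3 is applied with $D=2^{O(d)}$. Summed over all $\mu$, a call therefore takes $(l'-l)\,2^{O(d)}\log^{O(1)}n$ time apart from its recursive calls. The recursion has depth $O(\log n)$, and the theorem follows. □

## 8 Hardness in unbounded dimension

**Theorem 8.1** *The Axes-TSP is strongly NP-hard, even if every axis carries exactly two cities and their coordinates on it are positive integers of size $O(d^2)$. Unless ETH fails, this case cannot be solved in $2^{o(d)}n^{O(1)}$ time.*

We reduce from the Hamiltonian path problem in cubic graphs, which is NP-complete [9, 10]. Under ETH it cannot be solved in $2^{o(N)}$ time on graphs with $N$ vertices. For Hamiltonian cycles, this follows from the sparsification lemma [12] and the reduction of [10], which has linear size when planarity is not required. To pass to paths, guess an edge of the cycle, delete it, and attach to each of its ends, by a bridge, a copy of $K_4$ with one subdivided edge.

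The use of conflicting subtour patchings below follows the idea of Sarvanov's hardness proof for product matrices; see [11].

*Proof of Theorem 8.1.* Let $G$ be a cubic graph with $N$ vertices. For each vertex $p$, introduce two colours $p$ and $p'$. If $pq$ is the $e$-th edge of $G$, give the integers
$$5e+1,\quad5e+2,\quad5e+3,\quad5e+4$$
the colours $p',p,q,q'$, in this order. These four integers form the *block* of the edge. Each colour is used three times, and all coloured integers are at most $W=10N$.

Put $d=6N$ and $R=10dW$. For each of the $6N$ pairs $\{\alpha,\beta\}$ of integers of equal colour, take a separate axis with cities at $R+\alpha$ and $R+\beta$. We call $\alpha$ and $\beta$ the *values* of these cities. Every coloured integer is the value of exactly two cities.

*Tour lengths.* Call a tour *regular* if it uses all $d$ steps. A regular tour has $d$ jumps, and its length is at most
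$$dW+d\sqrt2(R+W)<(d+1)\sqrt2R .$$
Any other tour has at least $d+1$ jumps and is therefore longer.

Consider a jump between values $\alpha$ and $\beta$, and put $S=2R+\alpha+\beta$ and $\delta=\alpha-\beta$. Its length is
$$\frac1{\sqrt2}\left(S+\frac{\delta^2}{S+\sqrt{S^2+\delta^2}}\right),$$
and the inner denominator lies in $[4R,4R+5W]$. The sum of the terms $S$ is the same for all regular tours. Let $Q$ be the sum of $\delta^2$ over the jumps of a regular tour. Then the tour has length $L_0+Q/(\sqrt2\,\theta)$, where $L_0$ depends only on the instance and $\theta\in[4R,4R+5W]$.

Put $Q_0=4N-2$. Since $5WQ_0<R/2$, the cases $Q\le Q_0$ and $Q\ge Q_0+1$ are separated by a known interval of tour lengths, of width at least $1/(10R)$. It remains to show that a regular tour with $Q\le Q_0$ exists if and only if $G$ has a Hamiltonian path.

*From a path to a tour.* Take all steps, and join the two cities of each value by a jump. This gives one cycle for each colour, with $Q=0$. To *link* two consecutive integers $\alpha$ and $\alpha+1$ means to replace their two jumps by two jumps from value $\alpha$ to value $\alpha+1$. This raises $Q$ by $2$, and it merges the two cycles involved if they are different.

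For each edge of the Hamiltonian path, link the middle pair of its block. For each vertex $p$, choose an incident edge outside the path, and link the pair coloured $p',p$ in its block. These $2N-1$ links are disjoint and form a spanning tree on the colours. The result is a regular tour with $Q=Q_0$.

*From a tour to a path.* The jumps of a regular tour form a 2-regular multigraph on the coloured integers, possibly with loops. A cycle of this multigraph through $k$ integers contributes at least $2(k-1)$ to $Q$. Equality holds only for a loop or a link.

Steps preserve the colour, so these cycles must connect all $2N$ colours. This requires $\sum(k-1)\ge2N-1$. Hence $Q\le Q_0$ forces exactly $2N-1$ disjoint links, and they form a spanning tree on the colours.

Every link lies inside a block. The colour $p'$ can only be linked to $p$, so it is a leaf of the tree, and its link uses one of the three integers of colour $p$. The remaining links are middle pairs of blocks. They form a spanning tree of $G$ of maximum degree two, that is, a Hamiltonian path.

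Since $d=6N$, $n=12N$ and $R=O(d^2)$, both assertions follow. □

## 9 Conclusion

On the coordinate axes, the dimension affects the running time only through a factor $2^{O(d)}$, and under ETH such a factor is necessary.

Our exchange arguments use the right angles through the formula for $\varphi$. We do not know for which $\vartheta<90^\circ$ the TSP on $d$ concurrent lines with pairwise angles at least $\vartheta$ remains fixed-parameter tractable in $d$. We also leave open whether the logarithmic factors in Theorem 7.1 can be removed for general $d$ once the cities are sorted.
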